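# A Short Analysis of the Faster Alternating Least-Squares for CCA

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit accALS, the alternating least-squares solver with momentum that Xu and Li (2021) proposed for canonical correlation analysis (CCA). Their main theorem gives a linear rate with square-root dependence on the singular value gap, and its proof uses Schur decompositions of nonsymmetric augmented matrix pairs. Later analyses of inexact momentum iterations use perturbed matrix recurrences. We give a short and complete proof that follows a single vector through the iteration. The leading component of this vector grows geometrically by the triangle inequality, and its trailing component is bounded by one scalar series. The only outside result needed is the textbook rate of accelerated gradient descent. The proof also removes the two trajectory-dependent constants from the running time and allows an interval of momentum parameters.

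## 1 Introduction

CCA looks for the directions along which two views of a sample are most strongly correlated. For data $X\in\mathbb R^{d_x\times n}$ and $Y\in\mathbb R^{d_y\times n}$, put

$$C_{xy}=\tfrac1nXY^\top,\qquad C_{xx}=\tfrac1nXX^\top+r_xI,\qquad C_{yy}=\tfrac1nYY^\top+r_yI,$$

where $r_x,r_y\ge0$ are such that $C_{xx}$ and $C_{yy}$ are positive definite. The $k$-CCA problem is

$$\max_{\Phi^\top C_{xx}\Phi=\Psi^\top C_{yy}\Psi=I_k}\operatorname{tr}(\Phi^\top C_{xy}\Psi).$$

Let $1\ge\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $C=C_{xx}^{-1/2}C_{xy}C_{yy}^{-1/2}$, padded with zeros. Let $\overline U$ and $\overline V$ hold its top $k$ left and right singular vectors. The problem is solved by the canonical subspaces $U=C_{xx}^{-1/2}\overline U$ and $V=C_{yy}^{-1/2}\overline V$.

Alternating least-squares (ALS) approximates $(U,V)$ without forming $C$, and accALS speeds it up with momentum. Write $\Delta=\sigma_k^2-\sigma_{k+1}^2>0$, and let $\theta_t$ be the largest principal angle between the $t$-th iterates and their targets. Theorem 3.1 of Xu and Li (2021) states that, with momentum $\beta=\sigma_{k+1}^4/4$, accALS returns orthonormal iterates with $\sin\theta_T\le\epsilon$ after

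$$T=O\Big(\sqrt{\frac{\sigma_k^2}{\Delta}}\,\log\frac1{\epsilon\Delta\cos\theta_0}\Big)\tag{1}$$

iterations. With accelerated gradient descent (AGD) as the least-squares solver, the stated running time is

$$O\Big(\Big(dk^2+k\,\mathrm{nnz}(X,Y)\sqrt\kappa\,\log\frac{c_1c_2}{\Delta\cos\theta_0}\Big)T\Big).\tag{2}$$

Here $d=\max\{d_x,d_y\}$, $\mathrm{nnz}(X,Y)$ counts the nonzero data entries, and $\kappa$ is the larger of the condition numbers of $C_{xx}$ and $C_{yy}$. The loss factors $c_1,c_2$ are worst-case ratios formed from principal angles along the run (see Remark 1).

We prove this theorem for the same algorithm and warm starts, without $c_1$ and $c_2$. The main observation is that the leading block of the iterate need not be analyzed as a matrix. For any one vector in the iterated subspace, the length $h_t$ of its leading component satisfies

$$h_{t+1}\ge(\nu+\beta/\nu)\,h_t-\beta h_{t-1}$$

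for a suitable $\nu>\sqrt\beta$. This gives $h_{t+1}\ge\nu h_t$ at once by induction.

Section 2 reviews earlier proofs. Section 3 recalls the algorithm and gives the whole analysis. Section 4 treats other least-squares solvers, and Section 5 concludes.

## 2 Related Work

Hardt and Price (2014) analyzed the noisy power method without momentum. From them we take the splitting into leading and trailing components, and the description of a subspace tangent as a supremum over vectors. Ge et al. (2016) cast CCA as a symmetric problem with $2k$ columns and showed that a warm start makes the least-squares error proportional to the current angle. We use both ideas. Xu and Li (2019) developed ALS with block size $k$, together with a precursor of accALS.

Xu et al. (2018) analyzed the momentum power method through Chebyshev polynomials. Expanding the errors of a three-term recurrence in Chebyshev polynomials of the second kind is classical; see Golub and Overton (1988) for linear systems. Our bound on the trailing component is this standard step.

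Mai and Johansson (2019) treat inexact momentum iteration as a power method for a nonsymmetric matrix of twice the size. Xu and Li (2021) take this route for accALS. Their proof needs Schur decompositions in non-Euclidean metrics, two warm-start lemmas, and a lemma that converts augmented angles back to the original ones. Xu and Li (2022) study general noise. Xu (2023) expands the iterates in noise-corrupted Chebyshev polynomials, which requires bounds on the normalizing factors.

The closest work, and the most direct earlier analysis we know, is that of Aguié, Even and Massoulié (2026). They derive a three-term recurrence for the matrix-valued tangent, which is the trailing block of the iterate times the inverse of its leading block. They couple it with a second noisy matrix recurrence and bound the norms of the resulting matrix factors. This yields sharp noise conditions for the general accelerated noisy power method, with no gap inside the logarithm of the iteration count. Their theorem has a different first step from accALS and assumes trailing noise of order $\Delta\epsilon$ throughout. Obtaining (2) by that route would therefore need a version with decaying noise and an analysis of the warm starts.

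Like theirs, our proof plays the growth of the leading part against a Chebyshev bound on the trailing part. We replace the matrix tangent, the auxiliary matrix sequence and the inverses of leading blocks by the scalar inequality above. We also measure solver errors vector by vector, so that one warm-start estimate serves all four subproblems.

## 3 Algorithm and Analysis

### 3.1 Algorithm

A *sweep* takes a pair $(\Phi,\Psi)$ of $k$-column matrices of full column rank and returns

$$\begin{aligned}
\Phi'&\approx\arg\min_F\ \tfrac1{2n}\|X^\top F-Y^\top\Psi\|_F^2+\tfrac{r_x}2\|F\|_F^2=C_{xx}^{-1}C_{xy}\Psi,\\
\Psi'&\approx\arg\min_F\ \tfrac1{2n}\|Y^\top F-X^\top\Phi\|_F^2+\tfrac{r_y}2\|F\|_F^2=C_{yy}^{-1}C_{xy}^\top\Phi .
\end{aligned}$$

The two solves start from $\Phi(\Phi^\top C_{xx}\Phi)^{-1}\Phi^\top C_{xy}\Psi$ and $\Psi(\Psi^\top C_{yy}\Psi)^{-1}\Psi^\top C_{xy}^\top\Phi$, respectively. In these terms, Algorithm 1 of Xu and Li (2021) reads as follows.

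> **Algorithm 1** (accALS)
>
> Set $\Phi_{-1}=0$, $\Psi_{-1}=0$ and $R_0=S_0=I$. Obtain $\Phi_0,\Psi_0$ by orthonormalizing Gaussian matrices in the metrics $C_{xx},C_{yy}$. For $t=0,\dots,T-1$:
>
> 1. $(\Phi_t',\Psi_t')=\mathrm{sweep}(\Phi_t,\Psi_t)$ and $(\Phi_t'',\Psi_t'')=\mathrm{sweep}(\Phi_t',\Psi_t')$.
> 2. $\widetilde\Phi_{t+1}=\Phi_t''-\beta\Phi_{t-1}R_t^{-1}$ and $\widetilde\Psi_{t+1}=\Psi_t''-\beta\Psi_{t-1}S_t^{-1}$.
> 3. $R_{t+1}=(\widetilde\Phi_{t+1}^\top C_{xx}\widetilde\Phi_{t+1})^{1/2}$ and $S_{t+1}=(\widetilde\Psi_{t+1}^\top C_{yy}\widetilde\Psi_{t+1})^{1/2}$.
> 4. $\Phi_{t+1}=\widetilde\Phi_{t+1}R_{t+1}^{-1}$ and $\Psi_{t+1}=\widetilde\Psi_{t+1}S_{t+1}^{-1}$.

By AGD we mean the constant-step scheme for an $L$-smooth, $\mu$-strongly convex function $f$:

$$a_{j+1}=b_j-\tfrac1L\nabla f(b_j),\qquad b_{j+1}=a_{j+1}+\tfrac{\sqrt L-\sqrt\mu}{\sqrt L+\sqrt\mu}(a_{j+1}-a_j),\qquad b_0=a_0 .$$

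With $a^\star$ the minimizer, it satisfies (Nesterov, 2004, Section 2.2)

$$\begin{aligned}f(a_m)-f(a^\star)&\le\big(1-\sqrt{\mu/L}\big)^m\big(f(a_0)-f(a^\star)+\tfrac\mu2\|a_0-a^\star\|^2\big)\\&\le2e^{-m\sqrt{\mu/L}}\big(f(a_0)-f(a^\star)\big).\end{aligned}\tag{3}$$

### 3.2 Analysis

**Notions and notations.** Unmarked norms are Euclidean or spectral. Logarithms inside $O(\cdot)$ are taken to be at least $1$. The angle $\theta_t$ is defined by

$$\cos\theta_t=\min\{\sigma_{\min}(U^\top C_{xx}\Phi_t),\ \sigma_{\min}(V^\top C_{yy}\Psi_t)\}.$$

The Gaussian start has $\cos\theta_0>0$ almost surely.

We whiten and stack the two views. Let $B=\operatorname{diag}(C_{xx},C_{yy})$, $G_t=\operatorname{diag}(R_t,S_t)$ and $M=\begin{pmatrix}0&C\\C^\top&0\end{pmatrix}$, and put

$$Z_t=B^{\frac12}\begin{pmatrix}\Phi_t&0\\0&\Psi_t\end{pmatrix},\quad Z_t'=B^{\frac12}\begin{pmatrix}0&\Phi_t'\\\Psi_t'&0\end{pmatrix},\quad Z_t''=B^{\frac12}\begin{pmatrix}\Phi_t''&0\\0&\Psi_t''\end{pmatrix}.$$

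Block multiplication shows that the sweeps $Z_t\to Z_t'$ and $Z_t'\to Z_t''$ have the same form $W\to W'$. The exact output is $MW$, and the warm start is $\Pi_WMW$, where $\Pi_W$ is the orthogonal projector onto the column span of $W$. Steps 2–4 become

$$\widetilde Z_{t+1}:=Z_t''-\beta Z_{t-1}G_t^{-1}=Z_{t+1}G_{t+1},\qquad G_{t+1}=(\widetilde Z_{t+1}^\top\widetilde Z_{t+1})^{1/2}.\tag{4}$$

Let $P=\operatorname{diag}(\overline U\,\overline U^\top,\overline V\,\overline V^\top)$ and $Q=I-P$. These orthogonal projectors commute with $M$, and for every $x$,

$$\|PMx\|\ge\sigma_k\|Px\|,\qquad\|QMx\|\le\sigma_{k+1}\|Qx\|.\tag{5}$$

For a matrix $W$ with $2k$ columns, define

$$\tan W=\sup_{v\ne0}\frac{\|QWv\|}{\|PWv\|}$$

if $PW$ has rank $2k$, and $\tan W=\infty$ otherwise. A finite tangent implies full column rank, so that a sweep from $W$ is defined. Since $Z_t$ has orthonormal columns and $\min_{\|v\|=1}\|PZ_tv\|=\cos\theta_t$, we have $\tan Z_t=\tan\theta_t$. If $\tan W<\infty$, then (5) gives

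$$\|QMWv\|\le\tan W\cdot\|PMWv\|\quad\text{for all }v.\tag{6}$$

Finally, we call the solver *$\delta$-accurate* if every sweep $W\to W'$ of the run with $\tan W<\infty$ satisfies

$$\|(W'-MW)v\|\le\delta\tan W\cdot\|PMWv\|\quad\text{for all }v.\tag{7}$$

Any convergent solver eventually meets (7). If $\tan W>0$, the right side is a norm in $v$, and if $\tan W=0$, the warm start is exact.

**Theorem 3.1.** *Suppose that $\sigma_{k+1}^2\le2\sqrt\beta<\sigma_k^2$ and $\cos\theta_0>0$. Put*

$$\gamma=1-\frac{2\sqrt\beta}{\sigma_k^2},\qquad\delta=\frac{\gamma^2\cos\theta_0}{160}.$$

*With a $\delta$-accurate solver, Algorithm 1 is well defined, and for all $t\ge0$ it satisfies $\Phi_t^\top C_{xx}\Phi_t=\Psi_t^\top C_{yy}\Psi_t=I$ and*

$$\tan\theta_t\le\frac8\gamma\Big(1-\sqrt{\gamma/8}\Big)^t\tan\theta_0.\tag{8}$$

*In particular, for $\epsilon\in(0,1)$ we have $\sin\theta_T\le\epsilon$ at*

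$$T=\Big\lceil\sqrt{8/\gamma}\,\log\frac8{\epsilon\gamma\cos\theta_0}\Big\rceil.$$

*AGD with $m=\lceil\sqrt\kappa\log(8/\delta^2)\rceil$ steps per subproblem is $\delta$-accurate, and the total running time is then*

$$O\Big(\Big(dk^2+k\,\mathrm{nnz}(X,Y)\sqrt\kappa\,\log\frac1{\gamma\cos\theta_0}\Big)T\Big).\tag{9}$$

**Proof.** We first establish two facts about sweeps, and then prove (8) by induction.

**Lemma 3.2.** *AGD with $m\ge\sqrt\kappa\log(8/\delta^2)$ steps is $\delta$-accurate.*

*Proof.* On a quadratic with Hessian $H$, AGD is a linear iteration. Thus $a_m-a^\star=g(H)(a_0-a^\star)$ for a polynomial $g$ depending only on $m,L,\mu$. Since $f(a)-f(a^\star)=\frac12\|H^{1/2}(a-a^\star)\|^2$ and (3) holds for every start, $\|g(H)\|^2\le2e^{-m\sqrt{\mu/L}}$.

Each subproblem separates over its columns, which share the Hessian $C_{xx}$ or $C_{yy}$. Therefore

$$W'-MW=N(\Pi_W-I)MW,\qquad N=\operatorname{diag}\big(g_x(C_{xx}),g_y(C_{yy})\big),\qquad\|N\|\le\delta/2.$$

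When $\tan W<\infty$, the matrix $PW$ maps onto the range of $P$. Given $v$, we can thus choose $w$ in the span of $W$ with $Pw=PMWv$. By (6),

$$\|(I-\Pi_W)MWv\|\le\|MWv-w\|\le\|QMWv\|+\|Qw\|\le2\tan W\cdot\|PMWv\|.\tag{10}$$

This proves (7). ∎

**Lemma 3.3.** *Let the solver be $\delta$-accurate, and let $\tau=\tan W$ with $\max\{\delta,\delta\tau\}\le\frac18$. Then two successive sweeps $W\to W'\to W''$ are defined. For every $v$, the vectors $x=Wv$ and $z=W''v$ satisfy*

$$\|Pz\|\ge(1-3\delta\tau)\sigma_k^2\|Px\|,\qquad\|Q(z-M^2x)\|\le5\delta\tau\|Pz\|.$$

*Proof.* Put $y=W'v$. By (6) and (7),

$$\|Py\|\ge(1-\delta\tau)\|PMx\|,\qquad\|Qy\|\le(1+\delta)\tau\|PMx\|.$$

Hence $\tan W'\le2\tau$, and the second sweep is defined. Applying (7) to it and using (5), we obtain

$$\|Pz\|\ge(1-2\delta\tau)\|PMy\|\ge(1-3\delta\tau)\sigma_k\|PMx\|\ge(1-3\delta\tau)\sigma_k^2\|Px\|.$$

Next write $z-M^2x=(z-My)+M(y-Mx)$. By (5), (7) and the preceding chain,

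$$\|Q(z-M^2x)\|\le2\delta\tau\|PMy\|+\delta\tau\sigma_k\|PMx\|\le\big(\tfrac83+\tfrac85\big)\delta\tau\|Pz\|\le5\delta\tau\|Pz\|.\qquad∎$$

We turn to (8). Let $\nu$ be the largest solution of $\nu+\beta/\nu=(1-\gamma/2)\sigma_k^2$. The right side exceeds $2\sqrt\beta$, so $\sqrt\beta<\nu\le\sigma_k^2$. Put

$$r=\sqrt\beta/\nu,\qquad q=1-\sqrt{\gamma/8},\qquad\tau_t=\tan\theta_t.$$

Since $\nu(1-r)^2=\nu+\beta/\nu-2\sqrt\beta=\gamma\sigma_k^2/2$, we have $1-r\ge\sqrt{\gamma/2}$. Consequently

$$q-r\ge\sqrt{\gamma/8},\qquad q\ge\tfrac12.\tag{11}$$

We show by induction that $G_t$ is invertible and $\tau_t\le8q^t\tau_0/\gamma$. This is clear for $t=0$, so let $t\ge1$ and assume it for all $s<t$. Then $\delta\tau_s\le\gamma/20$, and Lemma 3.3 applies to each $Z_s$ with $s<t$.

Fix $v\ne0$ and undo the normalizations. For $0\le s<t$, put

$$v_s=G_s\cdots G_0v,\qquad x_s=Z_sv_s,\qquad z_s=Z_s''v_s .$$

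Also put $x_{-1}=0$ and $x_t=\widetilde Z_tv_{t-1}$. By (4),

$$x_{s+1}=z_s-\beta x_{s-1}\qquad(0\le s<t).\tag{12}$$

*The leading component.* Let $h_s=\|Px_s\|$, so that $h_0>0=\nu h_{-1}$. If $h_s\ge\nu h_{s-1}$, then (12) and Lemma 3.3 give

$$h_{s+1}\ge\|Pz_s\|-\beta h_{s-1}\ge(1-\gamma/2)\sigma_k^2h_s-(\beta/\nu)h_s=\nu h_s.\tag{13}$$

So (13) holds for all $0\le s<t$. In particular $x_t\ne0$ for every $v\neq0$, which means that $\widetilde Z_t$ has full column rank. Hence $G_t$ is invertible, $Z_t$ has orthonormal columns, and $x_t$ ranges over the nonzero vectors in the span of $Z_t$.

*The trailing component.* Put $e_0=Qx_0$ and $e_{s+1}=Q(z_s-M^2x_s)$. By (12) and (13), $\|Pz_s\|\le h_{s+1}+\beta h_{s-1}\le2h_{s+1}$. Lemma 3.3 then gives $\|e_{s+1}\|\le10\delta\tau_sh_{s+1}$. Using the induction hypothesis, $80\delta/\gamma\le\frac12\le q$, and $\|e_0\|\le\tau_0h_0$, we get

$$\|e_s\|\le q^s\tau_0h_s\qquad(0\le s\le t).\tag{14}$$

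Applying $Q$ to (12) gives $Qx_{s+1}=M^2Qx_s-\beta Qx_{s-1}+e_{s+1}$. The solution of this recurrence is

$$Qx_t=\sum_{j=0}^tp_j(M^2)\,e_{t-j},\qquad p_{-1}=0,\quad p_0=1,\quad p_{j+1}(\lambda)=\lambda p_j(\lambda)-\beta p_{j-1}(\lambda).$$

On the range of $Q$, the symmetric matrix $M^2$ has eigenvalues $\lambda\in[0,2\sqrt\beta]$. For such $\lambda$, the roots $\omega,\bar\omega$ of $\omega^2-\lambda\omega+\beta$ have modulus $\sqrt\beta$, and $p_j(\lambda)=\sum_{i=0}^j\omega^i\bar\omega^{j-i}$. Thus $|p_j(\lambda)|\le(j+1)\beta^{j/2}$. By (13) we also have $h_{t-j}\le\nu^{-j}h_t$. Together with (14) and (11), this yields

$$\frac{\|Qx_t\|}{\|Px_t\|}\le\tau_0\sum_{j=0}^t(j+1)r^jq^{t-j}\le\frac{q^t\tau_0}{(1-r/q)^2}\le\frac8\gamma\,q^t\tau_0.$$

Taking the supremum over $v$ completes the induction. The value of $T$ follows from $\sin\theta_T\le\tan\theta_T$ and $q\le e^{-\sqrt{\gamma/8}}$.

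*Running time.* One AGD step costs $O(k\,\mathrm{nnz}(X,Y))$.¹ The warm starts, momentum terms and normalizations of one iteration cost $O(k\,\mathrm{nnz}(X,Y)+dk^2)$, with the usual $O(k^3)$ charge for inverses and square roots of $k\times k$ matrices. Each iteration has four subproblems. By Lemma 3.2, $m=O(\sqrt\kappa\log\frac1{\gamma\cos\theta_0})$ steps suffice for each, which gives (9). □

¹ All-zero samples are skipped. On all-zero features AGD only multiplies the start by a common scalar, which can be applied once per subproblem in time $O(dk+m)$.

**Remark 1 (the original statement).** For $2\sqrt\beta=\sigma_{k+1}^2$ we have $\gamma=\Delta/\sigma_k^2\ge\Delta$. Theorem 3.1 therefore gives (1), and it gives (2) with $c_1c_2$ replaced by $1$. We read this loss factor in (2) as $\max\{1,c_1c_2\}$. Some convention is needed, because the numerator of $c_1$ vanishes on a run started at the solution.

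The convention plays no role unless the random start already has $\tan\theta_0<\sqrt\gamma$. To see this, note that $c_2\ge1$, as it is a ratio of a largest to a smallest principal angle. The $t=0$ term in the definition of $c_1$ is at least $\tan\theta_0/\tan\alpha$. Here $\alpha$ is the largest principal angle, in the metric $\operatorname{diag}(C_{xx},C_{xx})$, between $\binom{\Phi_0}{0}$ and the span of the vectors $\binom{\mu_iu_i}{u_i}$, where $u_i$ are the columns of $U$ and $\mu_i=\frac12\big(\sigma_i^2+\sqrt{\sigma_i^4-4\beta}\big)$. Normalizing these vectors gives

$$\cos\alpha\ge\frac{\mu_k}{\sqrt{1+\mu_k^2}}\cos\theta_0\ge\frac{\sigma_k^2\cos\theta_0}3,\qquad\text{so}\qquad\Gamma:=\frac{c_1c_2}{\Delta\cos\theta_0}\ge\frac{\tan\theta_0}{3\gamma}.$$

If $\tan\theta_0\ge\sqrt\gamma$, it follows that

$$\frac1{\gamma\cos\theta_0}\le\frac{1+\tan^2\theta_0}\gamma\le\frac{2\tan^2\theta_0}{\gamma^2}\le18\,\Gamma^2,$$

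so (9) implies (2) exactly as written.

**Remark 2 (comparison).** The matrices $G_t$ enter the proof only as changes of basis, and their norms are never estimated. No upper bound on the growth of $h_t$ is needed either, which is why $\sigma_1$ does not appear in (9). Table 1 summarizes the approaches.

*Table 1: Analyses of inexact momentum iterations.*

| | Object followed | Main work |
|---|---|---|
| Xu and Li (2021) | Augmented iterates | Schur decompositions and conversion of angles |
| Xu (2023) | Matrix iterates | Noise-corrupted Chebyshev polynomials and bounds on normalizing factors |
| Aguié et al. (2026) | Matrix tangent and an auxiliary matrix sequence | Two coupled matrix recurrences and Chebyshev bounds |
| This paper | One vector | Scalar inequality (13) and one Chebyshev bound |

## 4 Practical Implementation

Condition (7) never has to be tested. With AGD, the same number of steps works for every subproblem and every $\epsilon$. Lower bounds on $\gamma$ and $\cos\theta_0$ suffice to choose it, and they enter only through a logarithm.

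Other solvers, such as stochastic variance reduced gradient, can be used as black boxes. Suppose each solve reduces the objective suboptimality to at most $\zeta^2$ times its initial value. Applying (10) to each column gives

$$\|W'-MW\|_F\le2\zeta\tan W\cdot\|PMW\|_F .$$

So (7) holds once $2\sqrt{2k}\,\zeta\operatorname{cond}(PMW)\le\delta$, where $\operatorname{cond}$ is the ratio of the extreme singular values.

If the earlier sweeps satisfied (7), then (8) gives $1/\cos\theta_t\le8/(\gamma\cos\theta_0)$, and

$$\operatorname{cond}(PMZ_t)\le\frac{\sigma_1}{\sigma_k\cos\theta_t},\qquad\operatorname{cond}(PMZ_t')\le\frac{9\sigma_1}{7\sigma_k}\operatorname{cond}(PMZ_t).$$

The second bound holds because (7) puts $\|PZ_t'v\|/\|PMZ_tv\|$ in $[\frac78,\frac98]$. By induction over the sweeps, the fixed factor

$$\zeta=\frac{\delta\gamma\sigma_k^2\cos\theta_0}{30\sqrt k\,\sigma_1^2}$$

suffices throughout. Any linearly convergent solver therefore pays only a logarithmic factor per subproblem. A randomized solver also needs a union bound over the $4T$ solves.

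## 5 Conclusion

The accelerated rate of accALS follows from one warm-start estimate, a scalar growth inequality and the classical Chebyshev bound. Following a single vector removes both the augmented matrices and the matrix-valued tangents of earlier proofs. It also yields a running time that depends on the trajectory only through the initial angle. Like the original theorem, ours concerns a fixed momentum parameter, and it does not cover the adaptive variant that Xu and Li (2021) use in their experiments.

## References

Pierre Aguié, Mathieu Even, and Laurent Massoulié. Improved analysis of the accelerated noisy power method with applications to decentralized PCA. arXiv:2602.03682, 2026.

Rong Ge, Chi Jin, Sham M. Kakade, Praneeth Netrapalli, and Aaron Sidford. Efficient algorithms for large-scale generalized eigenvector computation and canonical correlation analysis. In *ICML*, pages 2741–2750, 2016.

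Gene H. Golub and Michael L. Overton. The convergence of inexact Chebyshev and Richardson iterative methods for solving linear systems. *Numerische Mathematik*, 53:571–593, 1988.

Moritz Hardt and Eric Price. The noisy power method: A meta algorithm with applications. In *NIPS*, 2014.

Vien V. Mai and Mikael Johansson. Noisy accelerated power method for eigenproblems with applications. arXiv:1903.08742, 2019.

Yurii Nesterov. *Introductory Lectures on Convex Optimization: A Basic Course*. Kluwer, 2004.

Peng Xu, Bryan He, Christopher De Sa, Ioannis Mitliagkas, and Christopher Ré. Accelerated stochastic power iteration. In *AISTATS*, 2018.

Zhiqiang Xu. On the accelerated noise-tolerant power method. In *AISTATS*, PMLR 206:7147–7175, 2023.

Zhiqiang Xu and Ping Li. Towards practical alternating least-squares for CCA. In *NeurIPS*, pages 14737–14746, 2019.

Zhiqiang Xu and Ping Li. On the faster alternating least-squares for CCA. In *AISTATS*, PMLR 130, 2021.

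Zhiqiang Xu and Ping Li. Faster noisy power method. In *ALT*, PMLR 167:1138–1164, 2022.
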